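\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tfb}{T_{\mathrm{fb}}}
\newcommand{\Tol}{T_{\mathrm{ol}}}
\newcommand{\Tlip}{T_{\mathrm{lip}}}

\title{On stability and experiment length in persistence of excitation for linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inputs which identify a discrete-time linear switched system with $D\ge 2$ modes and $m$ inputs from one noise-free trajectory with known switching. Petreczky and Bako showed that a white-noise condition on the input suffices for $l_1$-stable systems. We extend their theorem to all systems of joint spectral radius less than one, and we show that it fails at radius one. We then drop stability and bound the length of the shortest designed experiment which identifies every system of dimension at most $n$. Up to a factor $O(n^2)$, this length is $mD^{n+1}$ if feedback is allowed, and $mD^{2n+1}$ if the input is fixed in advance and the recovery must be Lipschitz. Even without the Lipschitz requirement, inputs fixed in advance need exponentially more steps than feedback does.
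\end{abstract}

\section{Introduction}
This paper is concerned with persistence of excitation for \emph{discrete-time linear switched systems} (DTLSSs). The input of such a system consists of a switching signal with $D\ge2$ values and a continuous signal in $\R^m$. The system is run once, from the zero state, and its input and output are observed without noise. An input is persistently exciting for a class of systems if this single run determines the input-output map within the class.

Petreczky and Bako \cite{PB} introduced a deterministic white-noise condition on infinite inputs, called the \emph{PE condition}. Their main theorem \cite[Theorem 5]{PB} says that, under this condition, empirical correlations converge to the Markov-parameters of every \emph{$l_1$-stable} DTLSS. The theorem leaves two questions open: how much stability is needed, and how long an experiment has to be.

\textbf{Contribution of the paper }
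Theorem \ref{th:main} finds the stability threshold. Under the same PE condition, the conclusion of \cite{PB} holds whenever the joint spectral radius is less than one. For such systems of bounded dimension, a finite part of the data already determines the input-output map exactly. Conversely, if a realizable map has no such realization, then the correlation estimates fail for some input satisfying the PE condition. A different estimator cannot move the threshold: for a suitable input satisfying the PE condition, a non-zero scalar system of joint spectral radius one has identically zero output.

Theorem \ref{th:length} shows that designed inputs need neither stability nor reversibility, and it bounds their length. To identify every DTLSS of dimension at most $n$, the number of steps needed is, up to a factor $O(n^2)$,
\begin{itemize}
\item $mD^{n+1}$, if the input may depend on past outputs;
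\item $mD^{2n+1}$, if the input is fixed in advance and the recovery must be Lipschitz on bounded sets of systems.
\end{itemize}
The harder lower bounds concern inputs fixed in advance when only uniqueness is required. For $D\ge90$ and $n\ge2$ these need at least $m(D-13)^{2n+1}/(160n^3)$ steps. For every $D\ge2$ they are longer than the best feedback experiment by a factor exponential in $n$. We do not determine their exact growth rate for fixed $D$.

\textbf{Motivation of the system class }
The assumption of $l_1$-stability becomes more restrictive as modes are added. If all modes have the state matrix $aI$, it requires $|a|<1/D$, whereas stability under arbitrary switching requires only $|a|<1$. Both assumptions exclude integrators, which is a reason to study the unrestricted class too.

\textbf{Related work }
The closest work is \cite{PB}; all comparisons refer to its arXiv version. Besides the theorem above, it constructs finite exciting inputs for reversible systems, using knowledge of the system or of how to undo an input. Later consistency results include the following, which are stochastic. The finite-sample bound of \cite{RPD} assumes i.i.d.\ inputs and a quadratic stability condition which implies $l_1$-stability. Mean-square stable systems are treated in \cite{RMPB}, for stationary processes with i.i.d.\ switching, and \cite{SRD} uses many independent trajectories. Excitation conditions for switched regressions are given in \cite{Mu}. For linear time-invariant systems, both offline \cite{Willems} and online \cite{CWR} experiments have length linear in $n$.

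Several of our tools are borrowed. The passage from infinite to finite data is the Noetherian argument of Sontag \cite{Sontag}. The feedback bounds adapt Moore's combination locks \cite{Moore}, the tests of Vasilevskii and Chow \cite{Vas,Chow}, and Hankel-matrix learning of weighted automata \cite{Beimel}. These tests and algorithms assume that the system can be reset; we replace the reset by the classical extrapolation of a linear recurrence. Recovering a labelled path by removing zigzags from a walk is an idea found in \cite{AR,PH}, for differently labelled paths. We count labellings by the method of Rosenfeld \cite{Ros}.

\textbf{Outline of the paper }
\S\ref{s:sys} defines the systems and \S\ref{s:real} recalls the realization theory we use. \S\ref{s:main} contains the two theorems. The supporting lemmas are proved in Appendix \ref{s:app}.

\textbf{Notation }
We write $Q^*$, $Q^+$ and $Q^k$ for the sets of all words, non-empty words and words of length $k$ over $Q$. The empty word is $\epsilon$, the length of $v$ is $|v|$, and $v\preceq s$ means that $v$ is a prefix of $s$, possibly equal to $s$. Unit vectors are denoted by $e_j$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The indicator of a statement is $\chi(\cdot)$. Given a switching signal $\{q_t\}$, we put $\chi(t,v)=\chi(q_t\cdots q_{t+|v|-1}=v)$, and we say that $v$ \emph{occurs at $t$} if $\chi(t,v)=1$.

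\section{Linear switched systems}\label{s:sys}
Throughout, $Q=\{1,\dots,D\}$ with $D\ge2$, and $m,p\ge1$ are fixed.

\begin{Definition}[DTLSS]
A DTLSS of dimension $n$ is a system
\[
\Sigma:\qquad x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\quad x_0=0,\qquad y_t=C_{q_t}x_t,
\]
with $q_t\in Q$, $u_t\in\R^m$, $x_t\in\R^n$ and $y_t\in\R^p$. It \emph{realizes} the input-output map $f$ which sends $(q_0,u_0)\cdots(q_t,u_t)$ to $y_t$. The sequence $\{y_t\}$ is the \emph{response} of $f$ to the input $w=\{(q_t,u_t)\}$. The set of maps with a realization of dimension at most $n$ is denoted by $\F_n$.
\end{Definition}

By padding with zeros, each $f\in\F_n$ has a realization of dimension exactly $n$. For $v=\sigma_1\cdots\sigma_k$ put $A_v=A_{\sigma_k}\cdots A_{\sigma_1}$, and put $A_\epsilon=I$.

\begin{Definition}[Stability]
The joint spectral radius of $\Sigma$ is
\[
\rho(\Sigma)=\lim_{k\to\infty}\max_{|v|=k}\|A_v\|^{1/k}.
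\]
An input-output map is \emph{stable} if it has a realization with $\rho(\Sigma)<1$. As in \cite{PB}, $\Sigma$ is \emph{$l_1$-stable} if $\sum_{v\in Q^*}\|A_vx\|<\infty$ for all $x$.
\end{Definition}

By submultiplicativity, the limit above equals the infimum over $k\ge1$. In particular, $l_1$-stability implies $\rho(\Sigma)<1$. Note also that the eigenvalues of $A_v$ have modulus at most $\rho(\Sigma)^{|v|}$.

\section{Overview of realization theory}\label{s:real}
Let $\Sigma$ realize $f$. The \emph{Markov-parameters} of $f$ are the matrices
\[
S^f(rvq)=C_qA_vB_r,\qquad r,q\in Q,\ v\in Q^*.
\]
They determine $f$ and are determined by it, since
\begin{equation}\label{eq:conv}
y_t=\sum_{k=0}^{t-1}S^f(q_k\cdots q_t)\,u_k .
\end{equation}
We need two known facts.

\begin{Theorem}[\cite{PBS}; {\cite[Theorems 1 and 2]{PB}}]\label{th:real}
\leavevmode
\begin{enumerate}
\item A realization of minimal dimension is span-reachable and observable. That is, the vectors $A_vB_re_j$ span the state-space and the rows $e_i^TC_qA_v$ span its dual.
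\item If $f,g\in\F_n$ and $S^f(z)=S^g(z)$ whenever $2\le|z|\le2n+1$, then $f=g$.
\end{enumerate}
\end{Theorem}

\section{Main results of the paper}\label{s:main}
We use the notions of \cite{PB}, with the class of candidate maps made explicit.

\begin{Definition}[Persistence of excitation]
Let $\mathcal C$ be a class of realizable maps. A finite input is \emph{persistently exciting for $\mathcal C$} if distinct members of $\mathcal C$ have distinct responses to it. An infinite input is \emph{asymptotically persistently exciting for $\mathcal C$} if there is one rule which computes, from growing finite parts of the response, estimates converging to $S^f(z)$ for all $f\in\mathcal C$ and all $z$.
\end{Definition}

\subsection{Inputs satisfying the PE condition}

\begin{Definition}[PE condition, \cite{PB}]
An infinite input satisfies the PE condition if there are a positive definite matrix $\mathcal R$ and numbers $\pi_v>0$ such that, for all $v\in Q^+$ and $i\ge1$,
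\begin{align}
\lim_{N\to\infty}\frac1N\sum_{t=0}^Nu_{t+i}u_t^T\chi(t,v)&=0,\label{eq:pe1}\\
\lim_{N\to\infty}\frac1N\sum_{t=0}^Nu_tu_t^T\chi(t,v)&=\pi_v\mathcal R.\label{eq:pe2}
\end{align}
\end{Definition}

A third limit is listed in \cite{PB}, but it is the transpose of \eqref{eq:pe1} after a shift of the summation index. The \emph{correlation estimates} of \cite{PB} are
\[
S_N(z)=\frac1{\pi_z}\Big(\frac1N\sum_{t=0}^Ny_{t+|z|-1}u_t^T\chi(t,z)\Big)\mathcal R^{-1},\qquad |z|\ge2 .
\]

\begin{Theorem}[Main result]\label{th:main}
\leavevmode
\begin{enumerate}
\item Let $w$ satisfy the PE condition. Then $S_N(z)\to S^f(z)$ for every stable $f$ and every $z$, so $w$ is asymptotically persistently exciting for the stable maps. Moreover, for each $n$, some finite prefix of $w$ is persistently exciting for the stable maps in $\F_n$.
\item If $f$ is realizable and not stable, then there are an input satisfying the PE condition and a word $z$ such that $S_N(z)$ does not converge to $S^f(z)$.
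\item There are an input $w$ satisfying the PE condition and a DTLSS of dimension one, with $A_q=1$ for all $q$, whose input-output map is non-zero and whose response to $w$ is zero. Hence no estimator extends Part 1 to the systems with $\rho(\Sigma)\le1$.
\end{enumerate}
\end{Theorem}

Informally, the PE condition controls correlations only at fixed lags. Stability makes long lags irrelevant, and without it they can be exploited.

\begin{proof}
\emph{Part 1.} Since $f$ is stable, the numbers $\mu_i=\max_{|s|=i}\|S^f(s)\|$ decay geometrically. Summing \eqref{eq:pe2} over $v\in Q$ gives a constant $U$ with $\frac1N\sum_{t=0}^N\|u_t\|^2\le U$ for all $N\ge1$. Fix $z$ and put $\ell=|z|$. Substitute \eqref{eq:conv} into $\frac1N\sum_{t=0}^Ny_{t+\ell-1}u_t^T\chi(t,z)$, and group the terms by the position of $u_k$ relative to $t$.

The group $k=t$ tends to $\pi_zS^f(z)\mathcal R$ by \eqref{eq:pe2}. In the group $k=t+i$, where $1\le i\le\ell-2$, the coefficient of $u_k$ is the Markov-parameter of a fixed suffix of $z$. So this group tends to zero by \eqref{eq:pe1}. The group $k=t-i$, where $i\ge1$, equals
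\[
\sum_{s\in Q^i}S^f(sz)\,\frac1N\sum_{t=0}^{N-i}u_tu_{t+i}^T\chi(t,sz).
\]
For fixed $i$ this tends to zero by \eqref{eq:pe1}. At each $t$ at most one $s$ contributes, so by the Cauchy--Schwarz inequality its norm is at most $U\mu_{i+\ell}$ for all $N$. These bounds are summable in $i$. Dominated convergence gives $S_N(z)\to S^f(z)$.

Now fix $n$. For two DTLSSs of dimension $n$ driven by $w$, the coordinates of the output difference at time $t$ are polynomials in the entries of their matrices. By Hilbert's basis theorem, the ideal generated by all these polynomials is generated by those with $t\le N_0$, for some $N_0=N_0(w,n)$. So two maps in $\F_n$ whose responses agree up to time $N_0$ have the same response forever. If both are stable, their Markov-parameters are limits of the same estimates, and the maps coincide.

\emph{A pulse train.} Parts 2 and 3 both modify the following input. Choose $v_k\in Q^k$ and $j_k\in\{1,\dots,m\}$, for $k\ge1$, such that
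\begin{equation}\label{eq:freq}
\lim_{K\to\infty}\frac1{K^2}\sum_{k=1}^Kk\,\chi(j_k=j,\ v\preceq v_k)=\frac{D^{-|v|}}{2m}
\qquad\text{for all } v\in Q^*,\ 1\le j\le m.
\end{equation}
Independent uniform choices satisfy this almost surely by Kolmogorov's strong law, because $\sum_kk^2/k^4<\infty$.

Divide time into consecutive blocks, the $k$th of length $2k$. In the first half of block $k$, the mode is $1$ and the continuous input is zero. In the second half, the modes spell $v_k$, and the continuous input is a pulse $\sqrt k\,e_{j_k}$ at the first step and zero afterwards. The distances between pulses tend to infinity, so \eqref{eq:pe1} holds. If $N$ lies in block $K$, then $N\sim K^2$. Hence \eqref{eq:freq} gives \eqref{eq:pe2} with $\mathcal R=I/(2m)$ and $\pi_v=D^{-|v|}$.

\emph{Part 2.} A minimal realization $\Sigma$ of $f$ has $\rho(\Sigma)\ge1$, so there are words $v$ of every length with $\|A_v\|\ge1$. By Theorem \ref{th:real}, we can fix a basis of the state-space consisting of vectors $A_{v'}B_re_j$, and a basis of its dual consisting of rows $e_i^TC_qA_{v''}$. In these bases the entries of $A_v$ are the numbers $e_i^TS^f(rv'vv''q)e_j$. Therefore there are $c>0$, indices $i,j$, a word $z\in Q^2$, and arbitrarily long words $s$ ending in $z$, such that
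\[
|e_i^TS^f(s)e_j|\ge c .
\]
Passing to a subsequence and repeating terms, we obtain such words $s_k$, $k\ge k_0$, with $3\le|s_k|\le k/2$ and $|s_k|\to\infty$, which converge letter by letter to an infinite word $s_\infty$.

For $k\ge k_0$, let the modes in the first half of block $k$ spell $s_k$ followed by ones. Add pulses $\sqrt k\,e_{j_k}$ at the first and at the penultimate letter of $s_k$. Give each of the three pulses of the block a sign. The distances between pulses still tend to infinity. So, whatever the signs, the PE condition holds with $\mathcal R=I/(2m)$ and
\[
\pi_v=D^{-|v|}+\chi(v\preceq s_\infty)+\chi(v\preceq z111\cdots).
\]

Write $z=rq$. If $z$ occurs at $t$, then $y_{t+1}=S^f(z)u_t+C_qA_rx_t$. Thus $S_N(z)\to S^f(z)$ would imply $\frac1N\sum_{t=0}^N\Delta_t\to0$, where
\[
\Delta_t=\chi(t,z)\,(e_i^TC_qA_rx_t)\,(u_t^Te_j).
\]
Now $\Delta_t$ vanishes except at the pulses of blocks with $j_k=j$. We choose the signs block by block. In such a block, give the first two pulses the signs $\sigma$ and $\sigma\tau$. Their two terms $\Delta_t$ add up to
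\[
\tau k\,e_i^TS^f(s_k)e_j+\sigma\gamma,
\]
where $\gamma$ comes from the state at the start of the block and does not depend on $\sigma$ or $\tau$. Choose $\sigma,\tau$ so that this is at least $ck$. Then choose the third sign so that the third term is non-negative. By \eqref{eq:freq}, $\limsup_N\frac1N\sum_{t=0}^N\Delta_t\ge c/(2m)>0$.

\emph{Part 3.} Return to the original pulse train. Whenever $v_k$ begins with $1$, apply the constant input $-k^{-1/2}e_{j_k}$ during the first half of block $k$. The sum of the squared norms of the added inputs is at most one per block, hence $O(\sqrt N)$ up to time $N$. By the Cauchy--Schwarz inequality, the limits \eqref{eq:pe1} and \eqref{eq:pe2} are unchanged. Consider the system
\[
x_{t+1}=x_t+\chi(q_t=1)\,e_1^Tu_t,\qquad y_t=\chi(q_t\ne1)\,x_t\,e_1 .
\]
Its map is non-zero, since $S^f(12)=e_1e_1^T$. Suppose that block $k$ starts in the zero state. If $v_k$ does not begin with $1$, the state stays zero. Otherwise the pulse arrives in mode $1$ and cancels the state accumulated in the first half. So the state is non-zero only in mode $1$, and the block ends in the zero state. By induction the response is zero.
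\end{proof}

\begin{Remark}[Bounded inputs]
The input in Part 3 is unbounded. Bounded inputs fail at every radius $1+\kappa$ with $\kappa>0$. Let $m=p=1$, and let the $q_t$ be independent and uniform on $Q$. Put $\theta(q)=\chi(q=1)-\chi(q=2)$, $u_0=1/\kappa$, and $u_t=\theta(q_{t-1})$ for $t\ge1$. The variable $\theta(q_{t-1})$ has mean zero and is independent of $q_t,q_{t+1},\dots$. By the ergodic theorem, almost every sample path therefore satisfies the PE condition. Fix such a path and consider the DTLSS with state $(\alpha,\beta,\gamma)$ given by
\[
\gamma_{t+1}=u_t-\beta_t,\quad \alpha_{t+1}=\alpha_t+\kappa\gamma_{t+1},\quad \beta_{t+1}=\theta(q_t)\alpha_{t+1},\quad y_t=\chi(q_t\ne q_1)\gamma_t .
\]
Its map is non-zero, as $S^f(rq)=1$ for $q\ne q_1$. Its free motion obeys $\alpha_{t+1}=(1-\kappa\theta(q_{t-1}))\alpha_t$ for $t\ge1$, so $\rho(\Sigma)=1+\kappa$. Along the chosen input, $\alpha_t=1$, $\beta_t=u_t$ and $\gamma_{t+1}=0$ for all $t\ge1$. Hence the response is zero.
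\end{Remark}

\subsection{Shortest universal inputs}
The PE condition is insensitive to any finite part of the input, so it gives no bound on the length of an experiment. We now let the experimenter choose both $q_t$ and $u_t$, and we consider all of $\F_n$.

\begin{Definition}[Experiment lengths]
\leavevmode
\begin{itemize}
\item $\Tol(n)$ is the least length of a finite (open-loop) input which is persistently exciting for $\F_n$.
\item $\Tlip(n)$ is the least length of a finite input with the following property. For each $\kappa>0$ there is a $K$ such that
\begin{equation}\label{eq:lip}
\max_{2\le|z|\le2n+1}\|S^f(z)-S^g(z)\|\le K\max_t\|y^f_t-y^g_t\|
\end{equation}
whenever $f,g$ have realizations of dimension at most $n$ whose matrices have norm at most $\kappa$. Here $y^f,y^g$ are the two responses.
\item A \emph{feedback experiment} is a deterministic rule which chooses $(q_t,u_t)$ from $y_0,\dots,y_{t-1}$, and at some point stops and returns a map. $\Tfb(n)$ is the least $T$ such that some feedback experiment returns the true map within $T$ steps for every $f\in\F_n$.
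\end{itemize}
\end{Definition}

Clearly $\Tfb(n)\le\Tol(n)$, and Theorem \ref{th:real} gives $\Tol(n)\le\Tlip(n)$.

\begin{Theorem}[Length of universal experiments]\label{th:length}
Let $n\ge1$ and $D\ge2$.
\begin{enumerate}
\item $mD^{n+1}\le\Tfb(n)\le C_0\,n^2mD^{n+1}$, where $C_0$ is an absolute constant.
\item $mD^{2n+1}\le\Tlip(n)\le(2n+1)^2mD^{2n+1}$.
\item If $D\ge90$ and $n\ge2$, then $\Tol(n)\ge m(D-13)^{2n+1}/(160n^3)$.
\item $\Tol(n)\ge mD^{(1+\delta)n-21}/n$, where $\delta=1/(3D^{11})$.
\end{enumerate}
The lower bounds remain true if only maps with an $l_1$-stable realization of dimension at most $n$ are considered.
\end{Theorem}

The upper bounds rest on a way of measuring a Markov-parameter from an unknown state. For a word $z$ with $|z|\ge2$ and an index $1\le j\le m$, the \emph{probe} $P_n(z,j)$ is the following input. Its modes spell $2n+1$ copies of $z$. Its continuous part is $e_j$ at the first step of the last copy, and zero elsewhere.

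\begin{Lemma}[Probes]\label{l:probe}
Let $z'\preceq z$ with $|z'|\ge2$. Apply $P_n(z,j)$ to an $n$-dimensional realization of $f$, started in any state. Then $S^f(z')e_j$ can be computed from the outputs. If the probe is applied to $n$-dimensional realizations of $f$ and $g$ with joint spectral radii at most $\rho$, started in any states, then
\[
\|(S^f(z')-S^g(z'))e_j\|\le(1+\rho^{|z|})^{2n}\max_t\|y_t^f-y_t^g\|.
\]
\end{Lemma}

\begin{Lemma}[Adaptive realization]\label{l:adapt}
There is a procedure which finds a realization of any $f\in\F_n$ by asking successively for vectors $S^f(z)e_j$. The sum of $|z|$ over all its questions is $O(nmD^{n+1})$, with an absolute implied constant.
\end{Lemma}

For the lower bounds we build pairs of systems from graphs. A \emph{marked graph} $\Gamma$ is a directed graph with at most $n$ vertices and with arcs labelled by $Q$, together with an entry vertex, an exit vertex, an entry letter $r$, an exit letter $q$, and one marked arc. Let $\nu(rvq)$ be the number of walks from the entry vertex to the exit vertex which spell $v$ and use the marked arc. Put $\nu(z)=0$ for words $z$ not of this form. We say that $\Gamma$ \emph{accepts} $z$ if $\nu(z)>0$.

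Given $\lambda>0$ and a unit vector $\eta\in\R^m$, define a DTLSS whose coordinates are the vertices. The $(b,a)$ entry of $A_\sigma$ is $\lambda$ if there is an arc from $a$ to $b$ labelled $\sigma$, and zero otherwise. Put $B_r=e_{\mathrm{entry}}\eta^T$ and $C_q=e_1e_{\mathrm{exit}}^T$, and let all other $B_\sigma,C_\sigma$ be zero. Let $f$ be its input-output map, and let $g$ be the map obtained after deleting the marked arc. Then $f,g\in\F_n$ and
\begin{equation}\label{eq:diff}
S^f(z)-S^g(z)=\lambda^{|z|-2}\,\nu(z)\,e_1\eta^T .
\end{equation}
For small $\lambda$ all the state matrices have norm less than $1/D$, so both systems are $l_1$-stable.

The basic example is the \emph{two-way path} on the vertices $0,\dots,k$. For $1\le i\le k$, it has an arc from $i-1$ to $i$ labelled $a_i$, and an arc from $i$ to $i-1$ labelled $b_i$. Take $k=n-1$, add a marked loop labelled $c$ at the vertex $k$, and let $0$ be the entry and exit vertex. Denote the result by $\Gamma(r,c,q;a,b)$. Its unique shortest accepted word is
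\begin{equation}\label{eq:short}
z=r\,a_1\cdots a_{n-1}\,c\,b_{n-1}\cdots b_1\,q,
\end{equation}
and $\nu(z)=1$. Every word of length $2n+1$ arises in this way.

This does not yet bound $\Tol(n)$. The graph accepts infinitely many longer words, and one long word might serve many graphs at once. Call a family of marked graphs \emph{separated} if each member accepts some word, and no word accepted by one member is a prefix of a word accepted by another.

\begin{Lemma}[Separated families]\label{l:sep}
\leavevmode
\begin{enumerate}
\item If $D\ge90$ and $n\ge2$, there is a separated family with at least $(D-13)^{2n+1}/(160n^3)$ members.
\item If $M=\lfloor n/(3D^{11})\rfloor\ge1$, there is a separated family with at least $D^{n+M-20}/n$ members.
\end{enumerate}
\end{Lemma}

The three lemmas are proved in Appendix \ref{s:app}.

\begin{proof}[Proof of Theorem \ref{th:length}]
\emph{Part 1.} Answer each question of Lemma \ref{l:adapt} by the probe $P_n(z,j)$, which has length $(2n+1)|z|$. By Lemma \ref{l:probe}, the probes can follow one another on a single trajectory. This gives the upper bound.

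Now run a feedback experiment on the zero map, and suppose that it stops after fewer than $mD^{n+1}$ steps. Then some word $z=rvq$ of length $n+1$ occurs fewer than $m$ times. Choose a unit vector $\eta$ orthogonal to $u_t$ for each $t$ at which $z$ occurs. Apply the construction above to a directed path spelling $v$, which has $n$ vertices, with entry and exit at its two ends. The only non-zero Markov-parameter of the resulting $f$ is $S^f(z)=\lambda^{n-1}e_1\eta^T$. By \eqref{eq:conv} its response is zero. So the experiment runs identically on $f$ and on the zero map, and it is wrong on one of them.

\emph{Part 2.} Concatenate the probes $P_n(z,j)$ for all $z\in Q^{2n+1}$ and $1\le j\le m$. This input has length $(2n+1)^2mD^{2n+1}$. By Lemma \ref{l:probe} it satisfies \eqref{eq:lip} with $K=\sqrt m\,(1+\kappa^{2n+1})^{2n}$.

If an input is shorter than $mD^{2n+1}$, then some $z\in Q^{2n+1}$ occurs fewer than $m$ times. Choose $\eta$ as before, write $z$ as in \eqref{eq:short}, and take the maps $f,g$ of $\Gamma(r,c,q;a,b)$. Then $\|S^f(z)-S^g(z)\|=\lambda^{2n-1}$. By \eqref{eq:conv} and \eqref{eq:diff}, only accepted words longer than $z$ contribute to $y^f_t-y^g_t$. So this difference is $O(\lambda^{2n})$ as $\lambda\to0$, while the matrices stay bounded. Hence \eqref{eq:lip} fails.

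\emph{Parts 3 and 4.} Let $\mathcal G$ be a separated family, and let $w$ be persistently exciting for $\F_n$. For $\Gamma\in\mathcal G$, let $I_\Gamma$ be the set of times at which a word accepted by $\Gamma$ occurs in $w$. If two words occur at the same time, one is a prefix of the other. Hence the sets $I_\Gamma$ are disjoint.

If $|I_\Gamma|<m$, choose a unit vector $\eta$ orthogonal to all $u_t$ with $t\in I_\Gamma$. By \eqref{eq:conv} and \eqref{eq:diff}, the maps $f\ne g$ of $\Gamma$ then have the same response, a contradiction. Thus $w$ has length at least $m|\mathcal G|$, and Lemma \ref{l:sep} gives both bounds. If $M=0$, Part 4 follows from Part 1.

All the lower bounds allow $\lambda$ to be arbitrarily small, which proves the last assertion.
\end{proof}

\begin{Remark}[Unknown dimension]
Concatenate the inputs of Part 2 for $n=1,2,\dots$, and apply Lemma \ref{l:probe} to the last completed one. For every realizable map, stable or not, each Markov-parameter is eventually recovered exactly. For every $n$, a prefix of length at most $\frac43(2n+1)^2mD^{2n+1}$ of this one infinite input is persistently exciting for $\F_n$.
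\end{Remark}

\section{Conclusions}
The PE condition of \cite{PB} guarantees identification when the joint spectral radius is below one, and it does not at radius one. Designed inputs identify all DTLSSs of bounded dimension. We found their optimal length up to a factor $O(n^2)$ for feedback experiments and for Lipschitz open-loop experiments.

Three questions remain open: whether the factor $O(n^2)$ can be removed, the exact growth rate of $\Tol(n)$ for fixed $D$, and the case of bounded inputs at joint spectral radius exactly one.

\appendix
\section{Technical proofs}\label{s:app}

\begin{proof}[Proof of Lemma \ref{l:probe}]
Write $z'=rvq$ and $F=C_qA_{rv}$, and let $x$ be the state at the start of the probe. Number the copies of $z$ by $0,\dots,2n$, and let $\zeta_i$ be the output at the last letter of $z'$ in copy $i$. Then
\begin{equation}\label{eq:zeta}
\zeta_i=FA_z^ix\quad(0\le i<2n),\qquad \zeta_{2n}=FA_z^{2n}x+S^f(z')e_j .
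\end{equation}
Find any monic polynomial $\phi(X)=\sum_{l=0}^n\phi_lX^l$ of degree $n$ such that $\sum_l\phi_l\zeta_{i+l}=0$ for $0\le i<n$. These are linear equations, and the characteristic polynomial of $A_z$ is one solution. For any solution, $FA_z^i\phi(A_z)x=0$ holds for $0\le i<n$, and hence for $i=n$ by the Cayley--Hamilton theorem. Therefore
\[
S^f(z')e_j=\sum_{l=0}^n\phi_l\zeta_{n+l}.
\]

For the inequality, let $\psi$ be the product of the characteristic polynomials of the two matrices $A_z$. It is monic of degree $2n$, so \eqref{eq:zeta} gives
\[
(S^f(z')-S^g(z'))e_j=\sum_{i=0}^{2n}\psi_i(\zeta_i^f-\zeta_i^g).
\]
The roots of $\psi$ have modulus at most $\rho^{|z|}$, so $\sum_i|\psi_i|\le(1+\rho^{|z|})^{2n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:adapt}]
For the analysis, fix a minimal realization of $f$, of dimension $n'\le n$. A \emph{column index} $\alpha=(j,rv)$ stands for the vector $x_\alpha=A_vB_re_j$. A \emph{row index} $\beta=(i,vq)$ stands for the row $c_\beta=e_i^TC_qA_v$. An index is \emph{basic} if $v=\epsilon$. Appending a word $s$ to the word of $\alpha$ gives $x_{\alpha s}=A_sx_\alpha$. Prepending a letter $\sigma$ to the word of $\beta$ gives $c_{\sigma\beta}=c_\beta A_\sigma$. The number $c_\beta x_\alpha$ is the $i$th entry of $S^f(z)e_j$, where $z$ is the word of $\alpha$ followed by the word of $\beta$.

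\emph{The procedure.} At stage $k=0,1,\dots$ we hold sets $I$ and $J$ of $k$ column and $k$ row indices such that $H=(c_\beta x_\alpha)_{\beta\in J,\alpha\in I}$ is invertible. They are empty at stage $0$, and necessarily $k\le n'$. Let $I'$ consist of the basic column indices and all $\alpha\sigma$ with $\alpha\in I$, $\sigma\in Q$. Let $J'$ consist of the basic row indices and all $\sigma\beta$ with $\beta\in J$, $\sigma\in Q$. Put
\[
\ell_k=\max(n-k-1,0),\qquad I''=\{\alpha s:\alpha\in I',\ |s|\le\ell_k\}.
\]
Measure the matrix $(c_\beta x_\alpha)$ with rows $J\cup J'$ and columns $I\cup I''$. If its rank exceeds $k$, the Schur complement of $H$ has a non-zero entry. Add the row and column of that entry to $J$ and $I$, and go to the next stage. Otherwise stop.

\emph{Correctness.} Suppose that we stop with $k<n'$. Let $X_{-1}$ be the span of the $x_\alpha$, $\alpha\in I$, and put
\[
X_{l+1}=X_l+\sum_\sigma A_\sigma X_l+\sum_\sigma\operatorname{Im}B_\sigma .
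\]
By span-reachability these spaces increase strictly until they fill the state-space. So $X_{\ell_k}$ is the state-space, and it is spanned by the $x_\alpha$ with $\alpha\in I\cup I''$. The measured matrix has rank $k$, so each $c_\beta$ with $\beta\in J'$ is a linear combination of the $c_\beta$ with $\beta\in J$. Then the non-zero space $\bigcap_{\beta\in J}\ker c_\beta$ is invariant under all $A_\sigma$ and is annihilated by all $C_\sigma$. This contradicts observability.

Thus $k=n'$ when we stop, and the $x_\alpha$, $\alpha\in I$, form a basis. In this basis,
\[
A_\sigma=H^{-1}(c_\beta x_{\alpha\sigma})_{\beta\in J,\alpha\in I},\qquad
B_re_j=H^{-1}(c_\beta x_{(j,r)})_{\beta\in J},\qquad
e_i^TC_q=(c_{(i,q)}x_\alpha)_{\alpha\in I}.
\]
All these entries have been measured.

\emph{Cost.} Stage $k$ uses at most $3m(k+1)D^{\ell_k+1}$ column indices and at most $2(k+1)D$ distinct row words. By induction, its column words have length at most $(k+1)n$, and its row words at most $k+1$. Moreover, $D^{\ell_k}\le2^{1-k}D^{n-1}$ for $0\le k\le n$. So the total length of the questions is at most
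\[
6(n+1)mD^{n+1}\sum_{k\ge0}(k+1)^32^{1-k}=O(nmD^{n+1}).\qedhere
\]
\end{proof}

For Lemma \ref{l:sep} we need many labellings of the two-way path which can be read off from any walk across it. Call a walk with arcs $h_1,\dots,h_{3j}$, $j\ge1$, \emph{spread} if $h_s\ne h_{s'}$ whenever $0<s'-s\le2j$. Call a labelling \emph{good} if there is no spread walk in which $h_s$ and $h_{s+2j}$ have the same label for all $s=1,\dots,j$.

\begin{Lemma}[Good labellings]\label{l:good}
Consider the two-way path on $0,\dots,k$, without a loop, where $k\ge1$.
\begin{enumerate}
\item Let $(a,b)$ and $(a',b')$ be good labellings. If some word is spelled in each of them by a walk from $0$ to $k$, then $a=a'$. If some word is spelled in each of them by a walk from $k$ to $0$, then $b=b'$.
\item Over an alphabet of $E\ge76$ letters there are at least $(E(E-19))^k$ good labellings.
\end{enumerate}
\end{Lemma}

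\begin{proof}
\emph{Part 1.} Goodness is invariant under reflection of the path, so it suffices to treat walks from $0$ to $k$. We use induction on their common length. If it is $k$, both walks are monotone and $a=a'$.

Otherwise each walk has at least three \emph{runs}, that is, maximal monotone pieces. Let $j$ be the least length of a run in either walk, and suppose that it is attained in the first walk. The walk starts and ends at the ends of the path. So its first run is at least as long as its second, and its last run is at least as long as the one before. Hence it has a run of length $j$ which is neither first nor last. Take this run together with the $j$ steps before it and the $j$ steps after it. The neighbouring runs have length at least $j$, so these arcs $h_1,\dots,h_{3j}$ satisfy $h_s=h_{s+2j}$ for $1\le s\le j$.

Let $h'_1,\dots,h'_{3j}$ be the simultaneous arcs of the second walk. They spell the same word, so by goodness they do not form a spread walk. Thus $h'_s=h'_{s'}$ for some $s,s'$ with $0<s'-s\le2j$. The arcs $h'_s,\dots,h'_{s'-1}$ form a closed walk, which contains a whole run in the direction opposite to $h'_s$. It therefore has at least $j$ steps in each direction. So $s'=s+2j$, and in particular $s\le j$.

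The steps $s,\dots,s+2j-1$ thus form a closed walk in both walks. Deleting them leaves two shorter walks from $0$ to $k$ which spell a common word, and the induction hypothesis applies.

\emph{Part 2.} Let $G_k$ be the number of good labellings, with $G_0=1$. Put $\theta=19/E\le1/4$. We show by induction that $G_k\ge E^2(1-\theta)G_{k-1}$.

There are $E^2G_{k-1}$ labellings whose restriction to $0,\dots,k-1$ is good. If one of them is not good, this is witnessed by a spread walk $h_1,\dots,h_{3j}$ which visits $k$. For each $j$ there are at most $8^j$ such walks, since a walk is determined by its directions and its highest vertex.

Fix such a walk. It covers the vertices $k-i,\dots,k$ for some $1\le i\le3j$. The arcs $h_{2j+1},\dots,h_{3j}$ are distinct. For $s,s'\le j$, the equality $h_s=h_{s'+2j}$ forces $s'>s$. Hence, taking $s=j,j-1,\dots,1$ in turn, the requirement that $h_{s+2j}$ has the label of $h_s$ determines the labels of these $j$ arcs from those of the other arcs. The restriction to $0,\dots,k-i$ is good. So the number of labellings witnessed by this walk is at most
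\[
G_{k-i}E^{2i-j}\le G_{k-1}E^{2-j}(1-\theta)^{1-i}\le G_{k-1}E^{2-j}(1-\theta)^{1-3j},
\]
where the first step uses the induction hypothesis. Since
\[
\frac8{E(1-\theta)^3}\le\frac{512}{27E}\le\theta,
\]
the number of labellings lost is at most $E^2G_{k-1}(1-\theta)\sum_{j\ge1}\theta^j=\theta E^2G_{k-1}$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sep}]
\emph{Part 1.} Reserve a set $Q_0$ of $d=2+\lfloor D/(4n)\rfloor$ letters. The number of remaining letters is $E=D-d\ge7D/8-2\ge76$. Take all graphs $\Gamma(r,c,q;a,b)$ with $r,c,q\in Q_0$ and $q\ne c$, where $(a,b)$ is a good labelling over $Q\setminus Q_0$.

A word accepted by such a graph has the form
\[
r\,s_1\,c\,s_2\,c\cdots c\,s_l\,q,\qquad l\ge2,
\]
where the $s_i$ contain no letter of $Q_0$. Here $s_1$ is spelled by a walk from $0$ to $n-1$, and $s_l$ by a walk from $n-1$ to $0$. The second reserved letter of the word is $c$, and the word ends at the next reserved letter different from $c$. So if one such word is a prefix of another, the two words are equal and have the same $r,c,q,s_1,s_l$. By Lemma \ref{l:good} the labellings coincide too. Thus the family is separated.

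It has at least $d^2(d-1)(E(E-19))^{n-1}$ members. We have $d-1\ge D/(4n)$ and $E(E-19)\ge(E-11)^2$. Since $D\ge90$,
\[
E-11\ge D-13-\frac D{4n}\ge(D-13)\Big(1-\frac3{10n}\Big).
\]
Bernoulli's inequality gives $(1-\frac3{10n})^{2n-2}\ge\frac25$. So the number of members is at least
\[
\frac25\Big(\frac D{4n}\Big)^3(D-13)^{2n-2}\ge\frac{(D-13)^{2n+1}}{160n^3}.
\]

\emph{Part 2.} Let $\mathcal K$ be the set of words of length less than $D^{11}$ which do not contain twelve consecutive ones. For each $l<D^{11}$, the excluded fraction of $Q^l$ is at most $lD^{-12}\le1/2$. Hence
\begin{equation}\label{eq:kraft}
\sum_{\alpha\in\mathcal K}D^{-|\alpha|}\ge D^{11}/2\ge D^{10}.
\end{equation}
Put $\alpha_1=\beta_1=\epsilon$, and choose $\alpha_i,\beta_i\in\mathcal K$ for $2\le i\le M$. Take $M$ disjoint directed paths, called segments, the $i$th of which spells
\[
2\,\alpha_i\,2\;1^{12+(i\bmod3)}\;2\,\beta_i\,2 .
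\]
Join the end of segment $i$, by arcs labelled $2$, to the starts of segments $i-1$ and $i+1$ when these exist. Segment $i$ has at most $|\alpha_i|+|\beta_i|+19\le3D^{11}$ vertices, so at most $n$ vertices have been used. Use all the remaining vertices for a directed path which spells an arbitrary word $s$ and leads into the start of segment $1$. The entry vertex is the start of this path, and the exit vertex is the end of segment $1$. The entry and exit letters are both $2$. The marked arc is the first arc of segment $M$. Each such graph accepts some word.

By \eqref{eq:kraft}, the number of choices of the words $\alpha_i,\beta_i,s$ is at least
\[
D^{n-19M}\Big(\sum_{\alpha\in\mathcal K}D^{-|\alpha|}\Big)^{2(M-1)}\ge D^{n+M-20}.
\]
The length of $s$ takes at most $n$ values. Keep only the choices with the most frequent length.

It remains to show that an accepted word determines all the choices, even when it is read as a prefix of a word accepted by another member. It determines $s$, since $|s|$ is fixed. After $s$, the maximal strings of at least twelve ones are exactly the central strings of the segments traversed, and each is followed by a $2$ within the word. Their lengths give the indices of these segments modulo $3$. The first index is $1$ and consecutive indices differ by $\pm1$, so the indices themselves are determined.

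An accepting walk goes from segment $1$ to segment $M$ and back. For each $i<M$ it therefore passes from segment $i$ to $i+1$, and from $i+1$ to $i$. Between the corresponding central strings it spells
\[
2\,\beta_i\,222\,\alpha_{i+1}\,2\qquad\text{and}\qquad 2\,\beta_{i+1}\,222\,\alpha_i\,2 .
\]
Given $\alpha_i$ and $\beta_i$, these two words determine $\alpha_{i+1}$ and $\beta_{i+1}$. Induction on $i$ shows that the family is separated.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} J.~A. Aslam and R.~L. Rivest. Inferring graphs from walks. \emph{Proc. COLT}, 1990.
\bibitem{Beimel} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM} 47, 2000.
\bibitem{CWR} M.~K. Camlibel, H.~J. van Waarde and P.~Rapisarda. The shortest experiment for linear system identification. arXiv:2407.12509.
\bibitem{Chow} T.~S. Chow. Testing software design modeled by finite-state machines. \emph{IEEE Trans. Software Eng.} 4, 1978.
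\bibitem{Moore} E.~F. Moore. Gedanken-experiments on sequential machines. In \emph{Automata Studies}, Princeton University Press, 1956.
\bibitem{Mu} B.~Mu, T.~Chen, C.~Cheng and E.-W. Bai. Persistence of excitation for identifying switched linear systems. \emph{Automatica} 137, 110142, 2022.
\bibitem{PB} M.~Petreczky and L.~Bako. On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349, 2011. Journal version: \emph{Nonlinear Analysis: Hybrid Systems} 48, 101308, 2023.
\bibitem{PBS} M.~Petreczky, L.~Bako and J.~H. van Schuppen. Realization theory of discrete-time linear switched systems. \emph{Automatica} 49, 2013.
\bibitem{PH} I.~Pratt-Hartmann. Walking on words. arXiv:2208.08913.
\bibitem{RPD} D.~R\'acz, M.~Petreczky and B.~Dar\'oczy. A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766.
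\bibitem{Ros} M.~Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. \emph{Electron. J. Combin.} 27(3), 2020.
\bibitem{RMPB} E.~Rouphael, M.~Mejari, M.~Petreczky and L.~Belkoura. Minimal covariance realization and system identification algorithm for a class of stochastic linear switched systems with i.i.d.\ switching. arXiv:2403.14259.
\bibitem{SRD} T.~Sarkar, A.~Rakhlin and M.~A. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617.
\bibitem{Sontag} E.~D. Sontag. On the observability of polynomial systems, I: Finite-time problems. \emph{SIAM J. Control Optim.} 17, 1979.
\bibitem{Vas} M.~P. Vasilevskii. Failure diagnosis of automata. \emph{Cybernetics} 9, 1973.
\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky and B.~De Moor. A note on persistency of excitation. \emph{Systems \& Control Letters} 54, 2005.
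\end{thebibliography}

\end{document}
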